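# Sharp dimension-free mean square estimates for Kaczmarz sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case convergence rate of the cyclic Kaczmarz method deteriorates logarithmically with the rank. We ask what remains of this effect when the initial error is random and isotropic. We consider consistent systems $Ax=b$ with normalized rows, where the nonzero eigenvalues of $AA^H$ lie in $[\lambda,\Lambda]$, $\Lambda>1$, and $\kappa=\Lambda/\lambda>1$. The supremum of the mean square error after $\ell$ sweeps, over all such systems and all orderings, is $\exp(-(\mathrm{const}+o(1))\ell^{1/3})$ for every fixed relaxation parameter, with an explicit constant. It is $\exp(-(1+o(1))\sqrt{8\pi\ell/\kappa})$ for the best parameter, which depends on $\ell$. For full row rank and $\lambda<1<\Lambda$, we determine both quantities up to factors independent of $\ell$. In that class, and in large dimension, no sequence of rows and relaxation parameters in $[0,2]$ fixed before the matrix improves on optimally relaxed cyclic sweeps by more than such a factor.

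*MSC:* 65F10, 15A60

*Keywords:* Kaczmarz method, Gauss–Seidel iteration, triangular truncation, singular values, average-case analysis

## 1. Introduction

This paper takes up the logarithmic factor in the convergence estimate of Oswald and Zhou [1] for the cyclic Kaczmarz method, and asks how much of it a typical error vector feels.

Let $Ax=b$ be consistent, where $A\in\mathbb C^{m\times n}$ has rank $r$ and rows $\underline a_i$ of unit length. The Kaczmarz iteration is
$$
x^{j+1}=x^j+\omega_j\,(b_{i_j}-\underline a_{i_j}x^j)\,\underline a_{i_j}^H,\qquad j=0,1,\ldots \tag{1}
$$
We take $x^0\in V:=\operatorname{Ran}(A^H)$, so that the errors $e^j=A^\dagger b-x^j$ stay in $V$. A *sweep* consists of $m$ steps that use every row once, with a common relaxation parameter. The iteration is *cyclic* if all sweeps use the same order.

Suppose that the nonzero eigenvalues of $B=AA^H$ lie in $[\lambda,\Lambda]$, and set $\kappa=\Lambda/\lambda$. By [1, Theorem 4], a suitably relaxed sweep multiplies the squared error by at most $1-C/(\kappa(1+\ln r))$. Thus $O(\kappa(1+\ln r)\ln(1/\varepsilon))$ sweeps reduce the error by the factor $\varepsilon$. The logarithm comes from triangular truncation and cannot be dropped [2]. Later refinements are due to Sun and Ye [3] and to Yu and Diakonikolas [4]. For given spectral bounds, the resulting contraction factors still tend to 1 as $r\to\infty$. The logarithm disappears for randomized orderings [5,6], and for a special matrix-dependent ordering obtained from the paving theorem [6].

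These results concern the worst starting vector, whereas the Toeplitz experiments in [1] start from a random one. Let $Q_t:V\to V$ be the error propagator of sweep $t$. Let $e^0$ be random with $\mathbb E\,e^0(e^0)^H=r^{-1}I_V$, for example uniformly distributed on the unit sphere of $V$. The mean square error after $\ell$ sweeps is then
$$
E_\ell:=\mathbb E\|e^{\ell m}\|_2^2=\frac1r\,\|Q_\ell\cdots Q_1\|_F^2. \tag{2}
$$
Orderings may depend on $A$, but not on $e^0$. We ask for the supremum of $E_\ell$ over all matrices with given spectral bounds, of any size. For $\Lambda>1$ and $\lambda<\Lambda$, the answer as $\ell\to\infty$ is as follows.

- For fixed $\omega\in(0,2)$ and $c=2/\omega-1$, the supremum is $\exp\big(-(3+o(1))(\pi^2c\lambda\ell/\Lambda^2)^{1/3}\big)$.
- For the best relaxation parameters, it is $\exp\big(-(1+o(1))\sqrt{8\pi\ell/\kappa}\big)$. A single parameter of order $\ell^{-1/2}$ achieves this.

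In particular, $(1+o(1))\,\frac{\kappa}{2\pi}\ln^2(1/\varepsilon)$ sweeps give root mean square error $\varepsilon$, whatever the rank and the ordering, and the constant is best possible. So the logarithm of the rank can be traded for a logarithm of the accuracy, but it cannot simply be deleted.

To our knowledge, this question has not been considered before. The closest work we know is [7], where (2) is computed asymptotically for Gaussian matrices. In [8], fast initial convergence is explained through nearly vanishing eigenvalues of the sweep. Neither paper gives a bound valid for all matrices with given spectral bounds.

In Section 2 we estimate every singular value of a sweep and deduce an integral bound for $E_\ell$ (Theorem 1). Section 3 gives matching examples (Theorem 2) and the resulting rates (Theorem 3). For full row rank, these are sharp up to factors independent of $\ell$. Section 4 extends the lower bound for full row rank from sweeps to all predetermined index sequences (Theorem 4).

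## 2. Upper estimates

### 2.1. Setting

Fix $0<\lambda<\Lambda$. We treat two classes of matrices with unit rows in parallel, each with its own constant $\beta$.

- The class $\mathcal A$ contains all such matrices, of any size and rank, for which the nonzero eigenvalues of $B$ lie in $[\lambda,\Lambda]$. Here we assume $\Lambda>1$ and set $\beta=\Lambda/(2\pi)$.
- The class $\mathcal A_*$ contains the members of $\mathcal A$ with full row rank. Here we assume $\lambda<1<\Lambda$ and set $\beta=(\Lambda-\lambda)/(2\pi)$.

Since $B$ has unit diagonal, these assumptions exclude only classes that are empty or force $B=I$. Put $\gamma=\Lambda/(2\beta)$. This equals $\pi$ for $\mathcal A$ and $\pi\kappa/(\kappa-1)$ for $\mathcal A_*$.

Singular values $\sigma_k$ are numbered in decreasing order, and $\|\cdot\|$ is the spectral norm. From now on, $\omega_t$ denotes the parameter of sweep $t$ unless single steps are meant, and $c_t=2/\omega_t-1$. Define
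$$
g_c(y)=\frac{(c-\lambda)^2+4y^2}{(c+\lambda)^2+4y^2},\qquad
F(s)=\prod_{t=1}^{\ell}g_{c_t}(\beta s),\qquad
\mathcal J=\int_0^\infty e^{-s}F(s)\,ds. \tag{3}
$$
For $c_t\ge0$, the function $F$ is nondecreasing on $[0,\infty)$ and takes values in $[0,1]$.

### 2.2. Triangular truncation

For a Hermitian matrix $X$ with strictly lower triangular part $L_X$, set
$$
\tilde X=-\mathrm i\,(L_X-L_X^H).
$$
This Hermitian matrix does not depend on the diagonal of $X$. The matrix $X+\mathrm i\tilde X$ is lower triangular and has the same diagonal as $X$. Inspection of the entries gives
$$
\|\tilde X\|_F\le\|X\|_F,\qquad \operatorname{tr}(\tilde XY)=-\operatorname{tr}(X\tilde Y) \tag{4}
$$
for Hermitian $X,Y$.

With an unspecified constant, the next lemma follows from the theory of Macaev, Gohberg and Krein [9]; see [10] for a general version. We need the leading constant $1/\pi$, because it enters the exponent of the convergence rate. The determinant argument in the proof is a finite-dimensional form of a classical technique from [9].

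**Lemma 1.** *If $X\in\mathbb C^{m\times m}$ is positive semi-definite and $\operatorname{rank}X\le r\le m$, then*
$$
\sigma_k(\tilde X)\le\frac{\|X\|}{\pi}\Big(\ln\frac rk+8\Big),\qquad k=1,\ldots,r. \tag{5}
$$

**Proof.** Let $P=UU^H$ be an orthogonal projector of rank $k$, with $U^HU=I_k$. For $y>0$, let $\nu(y)$ count the eigenvalues of $\tilde P$ that exceed $y$. We first show that
$$
\nu(y)\le\min\Big\{\frac{k}{\pi y}+\frac k2,\ \frac{k}{y^2}\Big\}. \tag{6}
$$
The second bound follows from $\|\tilde P\|_F^2\le k$. For the first, right continuity lets us assume that $y$ is not an eigenvalue of $\tilde P$.

If a matrix $Y$ has positive definite Hermitian part, let $\operatorname{Arg}Y$ be the sum of the principal arguments of its eigenvalues. Each summand lies in $(-\pi/2,\pi/2)$, and $\operatorname{Arg}Y$ is a continuous branch of $\arg\det Y$.

For $\epsilon>0$ and $0\le z\le1$, put $Y_z=\epsilon I+zP+\mathrm i(\tilde P-yI)$. Then
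$$
\det Y_z=\det Y_0\cdot\det(I_k+zU^HY_0^{-1}U),
$$
and all three matrices have positive definite Hermitian part. By continuity in $z$,
$$
\operatorname{Arg}Y_1-\operatorname{Arg}Y_0=\operatorname{Arg}(I_k+U^HY_0^{-1}U)\ge-k\pi/2.
$$
The matrix $Y_1$ is triangular with diagonal entries $\epsilon+P_{ii}-\mathrm iy$. Hence
$$
\operatorname{Arg}Y_1=-\frac{m\pi}2+\sum_i\arctan\frac{\epsilon+P_{ii}}{y}\le-\frac{m\pi}2+\frac{m\epsilon+k}{y}.
$$
On the other hand, $\operatorname{Arg}Y_0\to-m\pi/2+\pi\nu(y)$ as $\epsilon\to0$. This proves (6). Applying it to the complex conjugate of $P$ gives the same bound for the eigenvalues of $-\tilde P$.

Now let $k\le r$, and let $P$ project onto eigenvectors for the $k$ largest eigenvalues of $\pm\tilde X$. Denote the smallest of these eigenvalues by $\mu_k^\pm$. By (4),
$$
k\mu_k^\pm\le\pm\operatorname{tr}(\tilde XP)=\operatorname{tr}\big(X(\mp\tilde P)\big).
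$$
The last trace is at most $\|X\|$ times the sum of the positive parts of the $r$ largest eigenvalues of $\mp\tilde P$. By (6), this sum is at most
$$
\int_0^{k/(\pi r)}r\,dy+\int_{k/(\pi r)}^1\Big(\frac k{\pi y}+\frac k2\Big)dy+\int_1^\infty\frac k{y^2}\,dy
\le\frac k\pi\Big(\ln\frac rk+1+\ln\pi+\frac{3\pi}2\Big).
$$
Thus $\mu_k^\pm\le\pi^{-1}\|X\|(\ln(r/k)+7)$. Using this for both signs, with $\lceil k/2\rceil$ in place of $k$, we obtain (5). $\square$

### 2.3. Singular values of a sweep and the mean square error

**Theorem 1.** *Let $A$ have rank $r$ and belong to $\mathcal A$ or $\mathcal A_*$, with the corresponding constants $\beta,\gamma$. Perform $\ell$ sweeps with parameters $\omega_t\in(0,2)$, each in an arbitrary order. Then:*

a) *For $k=1,\ldots,r$,*
$$
\sigma_k(Q_t)^2\le g_{c_t}\Big(\beta\big(\ln(r/k)+\gamma+8\big)\Big). \tag{7}
$$

b) *The mean square error satisfies*
$$
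E_\ell\le e^{\gamma+8}\,\mathcal J. \tag{8}
$$

**Proof.** Consider one sweep, drop the index $t$, and number the rows in the order in which they are used. Set
$$
Z=\tfrac12I+L_B=\tfrac12(B+\mathrm i\tilde B),\qquad T=\omega^{-1}I+L_B=\tfrac c2I+Z.
$$
The usual SOR representation of the sweep is $Q=I-A^HT^{-1}A$, restricted to $V$. Since $T+T^H=cI+B$, we have
$$
I-Q^HQ=c\,A^H(TT^H)^{-1}A,\qquad TT^H=\tfrac{c^2}4I+\tfrac c2B+ZZ^H. \tag{9}
$$
The first identity underlies [1], and the second is used for $\omega=1$ in [4].

Apply Lemma 1 to $X=B$ in the class $\mathcal A$. In the class $\mathcal A_*$, apply it to $X=B-\lambda I$ with $r=m$. In both cases $\tilde X=\tilde B$ and $\|X\|\le2\pi\beta$, so
$$
\sigma_k(Z)\le\tfrac12\Lambda+\tfrac12\sigma_k(\tilde B)\le\zeta:=\beta\big(\ln(r/k)+\gamma+8\big).
$$
Therefore $TT^H\le G+R$, where $G=(c^2/4+\zeta^2)I+cB/2$ and $R\ge0$ has rank less than $k$. It follows that
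$$
(TT^H)^{-1}\ge(G+R)^{-1}=G^{-1}-R',\qquad \operatorname{rank}R'<k.
$$
The matrix $A^HG^{-1}A$ is the function $x\mapsto x/(c^2/4+\zeta^2+cx/2)$ of $A^HA$. This function is increasing, and $A^HA\ge\lambda I$ on $V$. Hence (9) gives
$$
\|Qe\|_2^2\le\Big(1-\frac{4c\lambda}{c^2+2c\lambda+4\zeta^2}\Big)\|e\|_2^2\le g_c(\zeta)\,\|e\|_2^2
$$
for all $e\in V$ with $R'Ae=0$. These vectors form a subspace of codimension less than $k$, and the minimax principle yields (7).

By Horn's inequality [11, Section 3.3], the singular values of $Q_\ell\cdots Q_1$ are weakly log-majorized by the numbers $\prod_t\sigma_k(Q_t)$. The sums of squares obey the corresponding inequality. Using (7) and the monotonicity of $F$, we get
$$
E_\ell\le\frac1r\sum_{k=1}^rF\big(\ln(r/k)+\gamma+8\big)
\le\int_0^1F\big(\ln(1/x)+\gamma+8\big)\,dx
\le e^{\gamma+8}\mathcal J. \qquad\square
$$

**Remarks.** 1) With $c=2\zeta$, estimate (7) gives
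$$
\sigma_k(Q)^2\le1-\frac{C}{\kappa(1+\ln(r/k))}
$$
for an absolute constant $C>0$. The case $k=1$ is [1, Theorem 4] for normalized rows. For $k>1$, it says that on a subspace of codimension $k-1$ the rank is replaced by $r/k$.

2) The theorem covers SOR for a positive semi-definite $B$ with unit diagonal: take $A=B^{1/2}$, and measure errors and isotropy in the energy semi-norm. It also covers the block Kaczmarz method of [1, Example 3]. After the rows of each block are replaced by an orthonormal basis of their span, a block sweep is an ordinary sweep. The stability constants of the splitting then serve as $\lambda$ and $\Lambda$.

## 3. Sharpness and convergence rates

### 3.1. Circulant matrices

The examples in [1,2] are Toeplitz matrices whose symbol has a jump. We use circulant versions, for which the spectrum can be prescribed exactly.

Let $B$ be a real symmetric $n\times n$ circulant, $n\ge2$, with eigenvalues $f_l=f_{-l}\in[0,\Lambda]$ indexed by the frequencies $l\in\mathbb Z_n$. Assume that
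$$
\frac1n\sum_lf_l=1,\qquad\sum_l|f_{l+1}-f_l|\le2\Lambda.
$$
Then $A=B^{1/2}$ is real and has unit rows. Define
$$
y_l=\frac1{2n}\sum_{d=1}^{n-1}f_{l-d}\cot\frac{\pi d}n. \tag{10}
$$

**Lemma 2.** *Perform $\ell$ sweeps for this $A$, each in the natural order or its reverse. Suppose that $\omega_t\in(0,2]$ and $c_t+\min_lf_l\ge\theta>0$ for all $t$. Then*
$$
E_\ell^{1/2}\ge\Big(\frac1n\sum_{l:\,f_l=\lambda}\ \prod_{t=1}^\ell g_{c_t}(y_l)\Big)^{1/2}-\frac{4\Lambda^2\ell}{\theta^2}\sqrt{\frac{\ln n}{n}}. \tag{11}
$$

**Proof.** Write $B_{uv}=h_{u-v}$, where $h_\nu=n^{-1}\sum_lf_lw^{\nu l}$ and $w=e^{2\pi\mathrm i/n}$. For $1\le\nu<n$, summation by parts gives $|h_\nu|\le\Lambda/(2\nu')$, where $\nu'=\min(\nu,n-\nu)$.

Let $\hat Z$ be the circulant closest to $Z=\frac12I+L_B$ in the Frobenius norm, as in [12]. Its diagonal entries are $1/2$, and its $\nu$-th wrapped subdiagonal has the entries $(1-\nu/n)h_\nu$. Thus
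$$
\|Z-\hat Z\|_F^2=\sum_{\nu=1}^{n-1}\frac{\nu(n-\nu)}n|h_\nu|^2\le\frac{\Lambda^2}4\sum_{\nu=1}^{n-1}\frac1{\nu'}\le\Lambda^2\ln n.
$$
The sum $\sum_{\nu=1}^{n-1}(1-\nu/n)w^{-\nu d}$ equals $(n-1)/2$ for $d=0$, and $-\frac12-\frac{\mathrm i}2\cot(\pi d/n)$ for $1\le d<n$. Hence $\hat Z$ has the eigenvalues $f_l/2-\mathrm iy_l$. In particular, $\hat Z+\hat Z^H=B$.

Put $\hat T=\frac c2I+\hat Z$ and $\hat Q=I-A\hat T^{-1}A$. Both $T$ and $\hat T$ have Hermitian part $(cI+B)/2\ge\theta I/2$, so their inverses have norm at most $2/\theta$. The resolvent identity gives
$$
\|Q-\hat Q\|_F\le4\Lambda^2\theta^{-2}\sqrt{\ln n}.
$$
The circulant $\hat Q$ has eigenvalues with squared modulus
$$
\frac{(c-f_l)^2+4y_l^2}{(c+f_l)^2+4y_l^2}\le1.
$$
Reversing the sweep replaces $Q,\hat Q$ by their adjoints. All these matrices are contractions and leave $V$ invariant. By telescoping, the products of the $Q_t$ and of the $\hat Q_t$ differ by at most $4\Lambda^2\theta^{-2}\ell\sqrt{\ln n}$ in the Frobenius norm. Restricting to $V$ and using $r\le n$ proves (11). $\square$

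**Theorem 2.** *There are constants $\delta\in(0,1]$ and $C$, depending only on $\lambda,\Lambda$, such that the following holds for sweeps in the natural order or its reverse.*

a) *For every $n\ge2$ there is a real $n\times n$ matrix in $\mathcal A_*$ such that, for all $\ell\ge1$ and all $\omega_t\in(0,2]$,*
$$
E_\ell^{1/2}\ge(\delta\mathcal J)^{1/2}-C\ell\sqrt{\frac{\ln n}n}. \tag{12}
$$

b) *For all $\ell\ge1$, $\omega_t\in(0,2)$ and $s\ge0$,*
$$
\sup_{A\in\mathcal A}E_\ell\ge\delta\,e^{-s}F(s). \tag{13}
$$

*In each part, $\beta$ is the constant of the class concerned.*

**Proof.** We use that for each $x_0<1$,
$$
\cot(\pi x)\ge\frac1{\pi x}-C(x_0),\qquad0<x\le x_0. \tag{14}
$$

a) We may assume that $n$ is large, since small $n$ are covered by increasing $C$. Put $p=(1-\lambda)/(\Lambda-\lambda)\in(0,1)$, and write $pn=2q-1+2\chi$ with an integer $q$ and $0\le\chi<1$. Set
$$
f_l=\Lambda\quad(|l|<q),\qquad f_{\pm q}=\lambda+\chi(\Lambda-\lambda),\qquad f_l=\lambda\quad\text{otherwise}.
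$$
The mean of the $f_l$ is 1, so $A\in\mathcal A_*$.

Let $l=q+u$ with $1\le u\le\delta n$, where $\delta\le(1-p)/4$. Then $f_l=\lambda$. The cotangents in (10) sum to zero, so we may subtract $\lambda$ from all $f_{l-d}$. The remaining terms have $u\le d\le u+2q\le(1+p)n/2$. By (14),
$$
y_l\ge\beta\Big(\sum_{d=u+1}^{u+2q-1}\frac1d-C_1\Big)\ge\beta\Big(\ln\frac{pn}{2u}-C_1\Big)\ge\beta\ln\frac{\delta n}u,
$$
provided that $\delta\le pe^{-C_1}/2$. The expression under the first square root in (11) is therefore at least
$$
\frac1n\int_1^{\delta n}F\Big(\ln\frac{\delta n}x\Big)dx=\delta\int_0^{\ln(\delta n)}e^{-s}F(s)\,ds\ge\delta\mathcal J-\frac1n.
$$
Lemma 2 with $\theta=\lambda$ gives (12).

b) Let $J=\lfloor\delta_0e^{-s}n\rfloor$, where $\delta_0>0$ is small in terms of $\lambda,\Lambda$. Set
$$
f_l=\Lambda'\quad(|l|\le q),\qquad f_l=\lambda\quad(q<|l|\le q+J),\qquad f_l=0\quad\text{otherwise}.
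$$
Here $\Lambda'$ is defined by $(2q+1)\Lambda'+2J\lambda=n$, and $q\ge0$ is the least integer for which $\Lambda'\le\Lambda$. Then $\Lambda'\to\Lambda$ as $n\to\infty$. For large $n$ we have $A\in\mathcal A$ and
$$
2q+1\ge\frac{n}{2\Lambda},\qquad2q+2J\le\frac{(1+1/\Lambda)n}2.
$$

Take $l=q+u$ with $(J+1)/2\le u\le J$. There are at least $J/2$ such frequencies, and each has $f_l=\lambda$. The frequencies $q+1,\ldots,q+J$ contribute a nonnegative amount to (10), because the cotangent is odd and $u-1\ge J-u$. All other nonzero terms have $u\le d\le2q+2J$. Thus (14) gives
$$
y_l\ge\frac{\Lambda'}{2\pi}\ln\frac{2q+1}{J}-C_2\ge\frac{\Lambda'}{2\pi}\Big(s+\ln\frac1{2\Lambda\delta_0}\Big)-C_2,
$$
with $C_2$ independent of $s$ and $\delta_0$. If $\delta_0$ is small enough, this exceeds $\beta s$ for all large $n$. Apply Lemma 2 with $\theta=\min_tc_t$ and let $n\to\infty$. This gives (13) with $\delta=\delta_0/2$. $\square$

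### 3.2. Convergence rates

For either class and given relaxation parameters, let $W_\ell$ be the supremum of $E_\ell$ over the class for the cyclic iteration. Theorems 1 and 2 show that
$$
\delta\mathcal J\le W_\ell\le e^{\gamma+8}\mathcal J\qquad\text{in }\mathcal A_*, \tag{15}
$$
simultaneously for all $\ell$ and all parameters in $(0,2)$. It remains to evaluate the integral. The upper bounds below also hold if the order changes from sweep to sweep.

**Theorem 3.** a) *Fix $\omega\in(0,2)$, and set $c=2/\omega-1$ and $\rho=(c\lambda\ell/(4\beta^2))^{1/3}$. For all $\ell\ge1$,*
$$
\begin{aligned}
C^{-1}\ell^{1/6}e^{-3\rho}&\le W_\ell\le C\ell^{1/6}e^{-3\rho}&&\text{in }\mathcal A_*,\\
C^{-1}e^{-3\rho}&\le W_\ell\le C\ell^{1/6}e^{-3\rho}&&\text{in }\mathcal A,
\end{aligned} \tag{16}
$$
*where $C$ depends only on $\lambda,\Lambda,\omega$.*

b) *Set $\tau=\lambda\ell/\beta$, which equals $2\pi\ell/\kappa$ in $\mathcal A$ and $2\pi\ell/(\kappa-1)$ in $\mathcal A_*$. If all $\ell$ sweeps use*
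$$
\omega=\frac{2}{1+2\sqrt{\beta\lambda\ell}}, \tag{17}
$$
*then in either class*
$$
W_\ell\le e^{2\gamma+8}\,(5+3\tau^{1/4})\,e^{-2\sqrt\tau}. \tag{18}
$$
*Conversely, for every choice of $\omega_1,\ldots,\omega_\ell\in(0,2)$,*
$$
W_\ell\ge\frac{\delta}{2e}(1+\tau^{1/4})e^{-2\sqrt\tau}\quad\text{in }\mathcal A_*,\qquad W_\ell\ge\delta e^{-2\sqrt\tau}\quad\text{in }\mathcal A. \tag{19}
$$

**Proof.** For $c\ge0$ and $y>0$,
$$
\max\{e^{-\lambda/y},e^{-c\lambda/y^2}\}\le g_c(y)\le\exp\Big(-\frac{4c\lambda}{c^2+\lambda^2+4y^2}\Big). \tag{20}
$$
The two lower bounds follow from
$$
-\ln g_c(y)=\int_{c-\lambda}^{c+\lambda}\frac{2x\,dx}{x^2+4y^2}\le\frac\lambda y,\qquad\frac1{g_c(y)}\le1+\frac{c\lambda}{y^2}.
$$
The upper bound is $(1-x)/(1+x)\le e^{-2x}$ with $x=2c\lambda/(c^2+\lambda^2+4y^2)$.

a) Put $\Phi(\rho)=\int_0^\infty\exp(-s-4\rho^3/s^2)\,ds$. Use (20), the inequality $c^2+\lambda^2+4y^2\le(c+\lambda+2y)^2$, and a shift of $s$. This gives
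$$
\Phi(\rho)\le\mathcal J\le e^{(c+\lambda)/(2\beta)}\Phi(\rho).
$$
By Laplace's method,
$$
\Phi(\rho)=2\rho\int_0^\infty e^{-\rho(2u+u^{-2})}du\sim\sqrt{4\pi\rho/3}\;e^{-3\rho},\qquad\rho\to\infty.
$$
Now (16) follows from (8), (15), and (13) with $s=2\rho$.

b) The choice (17) means $c=2\beta\sqrt\tau$. Since $\lambda^2+4\beta^2s^2\le4\beta^2(s+\gamma)^2$, estimate (20) and a shift of $s$ give
$$
\mathcal J\le e^\gamma\int_0^\infty\exp\Big(-s-\frac{2\tau^{3/2}}{\tau+s^2}\Big)ds
=e^{\gamma}e^{-2\sqrt\tau}\sqrt\tau\int_0^\infty e^{-\sqrt\tau\,\varphi(u)}du,
$$
where
$$
\varphi(u)=u+\frac2{1+u^2}-2=\frac{u(1-u)^2}{1+u^2}.
$$
We have $\varphi(u)\ge\frac25(1-u)^2$ on $[\frac12,2]$, and $\varphi(u)\ge u/5$ elsewhere. Hence the last integral, multiplied by $\sqrt\tau$, is at most $5+\sqrt{5\pi/2}\,\tau^{1/4}$. Together with (8), this proves (18).

For arbitrary $c_t\ge0$, estimate (20) gives $F(s)\ge e^{-\tau/s}$. Taking $s=\sqrt\tau$ in (13) proves the second inequality in (19). Moreover,
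$$
\mathcal J\ge\Psi(\ell):=\int_0^\infty\exp\Big(-s-\frac{\lambda\ell}{\beta s}\Big)ds
=e^{-2\sqrt\tau}\int_0^\infty e^{-(s-\sqrt\tau)^2/s}ds. \tag{21}
$$
The last integrand is at least $e^{-1}$ for $0\le s-\sqrt\tau\le\max(1,\tau^{1/4})$. Thus
$$
\Psi(\ell)\ge\frac1{2e}(1+\tau^{1/4})e^{-2\sqrt\tau}, \tag{22}
$$
and (15) completes the proof. $\square$

**Remarks.** 3) As $\varepsilon\to0$, the number of sweeps needed to guarantee $E_\ell\le\varepsilon^2$ throughout $\mathcal A$ is asymptotic to
$$
\frac{8\Lambda^2}{27\pi^2c\lambda}\ln^3\frac1\varepsilon\quad\text{for fixed }\omega,\qquad\frac{\kappa}{2\pi}\ln^2\frac1\varepsilon\quad\text{for optimal relaxation}.
$$
In $\mathcal A_*$, replace $\Lambda$ by $\Lambda-\lambda$ and $\kappa$ by $\kappa-1$. For $\mathcal A$, Theorem 3 gives the exact exponents but leaves the power of $\ell$ in the prefactor undetermined.

4) For any single matrix and fixed $\omega$, convergence is eventually geometric. The supremum is approached by matrices whose size grows with $\ell$. By (12), size $n\ge\varepsilon^{-3}$ suffices for the lower bounds in $\mathcal A_*$ when $\varepsilon$ is small. The tests in [1, Section 4.1] use $\varepsilon=10^{-10}$ and $r\le640$. There $\ln r$ is the smaller of the two logarithms, so the observed dependence on the rank does not conflict with Theorem 3.

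## 4. Arbitrary predetermined orderings

One might hope to improve on (18) by varying the relaxation parameter from row to row, by changing the order, or by visiting some rows more often than others. The next result shows that in $\mathcal A_*$ this gains at most a constant factor, if these choices do not depend on the matrix and the dimension is large. The homogeneous patterns in the proof are of the kind studied for ordered matchings in [13]. We derive what we need directly.

**Theorem 4.** *Let $\lambda<1<\Lambda$, $\ell\ge1$ and $\tau=2\pi\ell/(\kappa-1)$, and let $\delta$ be as in Theorem 2. There is an $n_0=n_0(\lambda,\Lambda,\ell)$ with the following property. For $n\ge n_0$ and every sequence of at most $\ell n$ pairs $(i_j,\omega_j)\in\{1,\ldots,n\}\times[0,2]$, there is a real $n\times n$ matrix in $\mathcal A_*$ for which the mean square error after these steps of (1) is at least*
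$$
\frac\delta{4e}\,(1+\tau^{1/4})\,e^{-2\sqrt\tau}.
$$

**Proof.** The function $\Psi$ in (21) is convex and decreasing on $[0,\infty)$, with $\Psi(0)=1$ and limit 0. Fix $\eta>0$ and choose an integer $K\ge1$ with $\Psi(K)\le\eta$.

By (12) and (21), there are $N>K+1$ and a real $N\times N$ matrix $A_N\in\mathcal A_*$ with the following property. For every $v\le K$, any sequence of at most $v$ forward or backward sweeps with parameters in $[0,2]$ leaves a mean square error of at least
$$
\delta\Psi(v)-\eta. \tag{23}
$$
Sweeps with parameter 0 are simply omitted here.

Round the given $\omega_j$ to a finite grid in $[0,2]$, with errors at most $\eta/(2NK)$. Let $v_i$ be the number of visits to row $i$. Sort the rows with $v_i\le K$ into classes according to $v_i$ and their lists of rounded parameters. Within each class, colour a pair $i<i'$ by the word that records how the visits to $i$ and $i'$ interlace.

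The numbers of classes and colours do not depend on $n$. By repeated use of Ramsey's theorem, all but at most $n_1$ of these rows can be partitioned into monochromatic sets of size $N$. Here $n_1$ depends neither on $n$ nor on the sequence.

Consider one such set, with $v$ visits per row, and relabel its rows $1,\ldots,N$ in increasing order. Let $j_t(u)$ be the step at which row $u$ receives its $t$-th visit. Whether $j_t(u)<j_{t'}(u')$ depends only on $t$, $t'$ and the sign of $u-u'$. In particular, each $j_t$ is monotone in $u$.

Call $t$ and $t+1$ *linked* if $j_{t+1}(u)<j_t(u')$ for some $u,u'$. Necessarily $u\ne u'$. If $u<u'$, then
$$
j_t(u)<j_{t+1}(u)<j_t(u')<j_{t+1}(u')\qquad\text{for all }u<u',
$$
so both $j_t$ and $j_{t+1}$ increase. If $u>u'$, both decrease. Hence all members of a maximal linked chain $t,\ldots,t'$ have the same direction, say increasing. If $t'>t$, then
$$
j_{t'}(1)<j_{t'-1}(2)<\cdots<j_t(1+t'-t),
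$$
and so $j_{t'}(u)<j_t(u')$ for all $u<u'$. Within the chain, each row therefore receives all its visits before the next row receives any. By the definition of linking, different chains do not overlap in time.

Consecutive visits to one row with parameters $\omega',\omega'',\ldots$ act as a single visit, with parameter $\omega\in[0,2]$ given by $1-\omega=(1-\omega')(1-\omega'')\cdots$. Thus the rounded sequence, restricted to our set, consists of at most $v$ forward or backward sweeps.

Now let $A$ be block diagonal, with a copy of $A_N$ on each monochromatic set and $1\times1$ blocks equal to 1 elsewhere. Then $A\in\mathcal A_*$, and the iteration decouples over the blocks. On a copy of $A_N$, the propagator is a product of at most $NK$ contractions. Undoing the rounding changes it by at most $\eta/2$ in the spectral norm, and changes its mean square error by at most $\eta$.

By (23) and the choice of $K$, the total mean square error is at least
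$$
\frac\delta n\sum_{i=1}^n\Psi(v_i)-3\eta-\frac{n_1}n\ \ge\ \delta\Psi(\ell)-3\eta-\frac{n_1}n.
$$
The last step uses Jensen's inequality and $\sum_iv_i\le\ell n$. Take $\eta=\delta\Psi(\ell)/8$ and $n_0\ge n_1/\eta$. The claim then follows from (22). $\square$

**Remark.** 5) In Theorem 4 the matrix is chosen after the sequence, and the resulting $n_0$ is very large. The theorem makes no claim about adaptive orderings. It is also compatible with the dimension-free geometric rates for randomized orderings in [5,6], where the matrix is fixed first. On $\mathcal A_*$ those methods need $O(\ln(1/\varepsilon))$ sweeps for fixed $\lambda,\Lambda$. Deterministic matrix-independent orderings need order $\ln^2(1/\varepsilon)$ in large dimension, even for random initial errors.

## References

[1] P. Oswald, W. Zhou, Convergence analysis for Kaczmarz-type methods in a Hilbert space framework, Linear Algebra Appl. 478 (2015) 131–161.

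[2] P. Oswald, On the convergence rate of SOR: a worst case estimate, Computing 52 (1994) 245–255.

[3] R. Sun, Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. 185 (2021) 487–520.

[4] R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034.

[5] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[6] P. Oswald, W. Zhou, Random reordering in SOR-type methods, Numer. Math. 135 (2017) 1207–1220.

[7] C. De Sa, T.D. Ahle, Y. Bulatov, C. Ré, Stochastic optimization under power-law spectra: tight bounds and shuffling analysis, arXiv:2609.36271.

[8] P.C. Hansen, M.E. Hochstenbach, On spectral properties and fast initial convergence of the Kaczmarz method, arXiv:2601.07498.

[9] I. Gohberg, M.G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, Transl. Math. Monogr., vol. 24, Amer. Math. Soc., 1970.

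[10] F. Sukochev, K. Tulenov, D. Zanin, The optimal range of the Calderón operator and its applications, J. Funct. Anal. 277 (2019) 3513–3559.

[11] R.A. Horn, C.R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

[12] T.F. Chan, An optimal circulant preconditioner for Toeplitz systems, SIAM J. Sci. Stat. Comput. 9 (1988) 766–771.

[13] A. Dudek, J. Grytczuk, A. Ruciński, Erdős–Szekeres type theorems for ordered uniform matchings, J. Combin. Theory Ser. B 170 (2025).
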